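# Quantum learning with irrelevant features: sharp thresholds for direct and plug-in classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier for two unknown quantum states can be learned *directly*, by measuring the whole training set, or by the *plug-in* method, which measures the two classes separately and estimates the states. For one qubit, Guţă and Kotłowski showed that the second method loses a constant factor in the excess risk. They expected a larger loss in infinite dimensions.

We confirm this for product states of $p$ qubits which differ in one unknown position. We work in the local minimax setting with known priors and $n$ training copies, around any pair of relevant qubit states whose Helstrom measurement is neither trivial nor perfect. Let $\gamma=\lim n^{-1}\log p$. Direct learning retains the one-qubit risk when $\gamma$ is below the Holevo information $\chi$, and is asymptotically no better than guessing above it. With separate measurements the transition occurs at an explicit value $J$, which is strictly smaller than $\chi$ unless the states commute. No measurement with positive partial transpose between the classes improves on $J$. For infinitely many pure qubits, direct learning still has excess risk $O(n^{-1})$, while no such measurement beats guessing in the worst case, for any $n$.

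## 1. Introduction

In many pattern recognition problems an object is described by a long list of features, most of which are unrelated to its label. The learner has to find the useful ones, and this typically requires a training set of size logarithmic in the length of the list [1]. With classical data it makes no difference whether the two classes are examined together or in separate laboratories, since the records can be pooled afterwards.

For quantum data the distinction matters. Guţă and Kotłowski [2] found the asymptotically optimal classifier for two unknown qubit states, and it is based on a joint measurement of the two classes. The plug-in classifier, which estimates each state and applies the Helstrom measurement of the estimates, has the same rate $n^{-1}$ but generically a worse constant. Their two constants differ by at most a factor of two. In their conclusions they suggest that the difference should become substantial in infinite dimensional models.

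In this paper we show that it can be as large as possible. We add irrelevant qubits to their model, and hide the position of the relevant one. If there are infinitely many qubits and all are pure, a direct classifier has excess risk $O(n^{-1})$, while in the worst case a plug-in classifier learns nothing.

We also find how many irrelevant qubits in arbitrary states each method can tolerate. Let the relevant qubit be close to $\rho_0$ or $\rho_1$, with known priors $\pi_0,\pi_1$, Bloch vector lengths $r_0,r_1$ and Helstrom error $0<P_e^*<\min(\pi_0,\pi_1)$. To leading order in the exponent, direct learning tolerates $e^{n\chi}$ features, where
$$
\chi=S(\pi_0\rho_0+\pi_1\rho_1)-\pi_0S(\rho_0)-\pi_1S(\rho_1). \tag{1}
$$
Separate measurements tolerate $e^{nJ}$ features, where
$$
J=h(\pi_0)-h(P_e^*)+\sum_{y=0,1}\sum_{\pm}\frac{\pi_y\pm\ell_y}{2}\log\frac{\pi_y\pm\ell_y}{c_y\pm\ell_y}, \tag{2}
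$$
$$
\ell_y:=\pi_yr_y,\qquad c_0:=\tfrac12(1+\ell_0^2-\ell_1^2),\qquad c_1:=1-c_0 .
$$
Here $S$ is the von Neumann entropy, $h$ is the binary entropy, and terms of zero weight are omitted. The two methods therefore need about $\chi^{-1}\log p$ and $J^{-1}\log p$ examples. The ratio $\chi/J$ exceeds one exactly when the states do not commute, and it is unbounded.

For the lower bound we place the irrelevant states on a suitable circle around the Helstrom axis. After partial transposition they conceal the relevant qubit more effectively than any choice could before it. The matching procedure measures, in each class, the total spin and its component along the same axis. This procedure uses the reference pair $(\rho_0,\rho_1)$, as the local minimax framework allows. The lower bounds hold even if the two relevant states are known exactly.

*Related work.* Sentís et al. [3] found a factor of two between direct learning and covariant estimation for uniformly distributed pure qubits. Coherent states and mixed qubits were studied in [4,5], again at the level of the constant in front of $n^{-1}$.

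Large advantages of joint measurements are known for other tasks. The closest is the theorem of Anshu, Landau and Liu [6] that estimating the overlap of two $d$-dimensional states requires order $\sqrt d$ copies under local operations and classical communication (LOCC). Other examples concern conjugate states [7] and the learning of measurement classes [8]. Error exponents under locality constraints are studied in [9,10] for specified bipartite states. Our problem leads instead to the composite hypothesis that two sources emit the same unknown state.

The threshold $\chi$ follows by established methods. It is a relative of the exponent for correlation detection [11], combined with position-based decoding [12] and convex splitting [13]. Bounding LOCC by partial transposition is standard in data hiding [14], and testing against group-averaged states is treated in [15]. The contributions of this paper are the threshold $J$, with matching bounds, and the resulting separations between direct and plug-in learning.

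Section 2 defines the model and Section 3 collects known tools. Section 4 reduces classification to statements about one feature. The main results are in Section 5: the two thresholds (Theorems 5.1 and 5.2), their comparison for features of any finite dimension (Theorem 5.3), and the infinite dimensional example (Theorem 5.4).

## 2. Classical and quantum learning with many features

Logarithms are natural and $H$ is the Shannon entropy. We write $D(\rho\|B)=\mathrm{Tr}\,\rho(\log\rho-\log B)$, also when $B\ge0$ is not normalised.

### 2.1. Classical features

**Example 2.1.** Suppose that $p$ discrete features are independent given the label, and that only one of them has a distribution which depends on the label. We compute for each feature its empirical mutual information with the label. For the relevant feature this converges to the true value $I$. An irrelevant feature exceeds a level $\beta$ with probability at most $e^{-n\beta+o(n)}$. Thus the relevant feature is found when $p=e^{n\gamma}$ and $\gamma<I$. The procedure needs only the histograms of each class.

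We will see that $I$ has two quantum counterparts, according to whether the classes can be measured together.

### 2.2. Quantum features

Fix priors $\pi_0,\pi_1>0$, and let $n_0=\lfloor\pi_0n\rfloor$ and $n_1=n-n_0$. The two classes are described by the states
$$
\Sigma_y=\tau_1\otimes\dots\otimes\tau_{j-1}\otimes\sigma_y\otimes\tau_{j+1}\otimes\dots\otimes\tau_p,\qquad y=0,1, \tag{3}
$$
on $(\mathbb C^d)^{\otimes p}$. The position $j$, the relevant states $\sigma_y$ and the irrelevant states $\tau_i$ are unknown. The training set is $\Sigma_0^{\otimes n_0}\otimes\Sigma_1^{\otimes n_1}$. Grouped by features, it is a product of $p$ *blocks*. Block $j$ is in the state $\sigma_0^{\otimes n_0}\otimes\sigma_1^{\otimes n_1}$, and block $i\ne j$ is in the state $\tau_i^{\otimes n}$.

As in [2], a *classifier* is a POVM $M(dP)$ on the training set whose outcome is an operator $0\le P\le\mathbf 1$. A new system is labelled by the measurement $(P,\mathbf 1-P)$. The *excess risk* is
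$$
\mathbb E\big[\pi_0\mathrm{Tr}\,\Sigma_0(\mathbf 1-P)+\pi_1\mathrm{Tr}\,\Sigma_1P\big]-\tfrac12\big(1-\|\pi_0\sigma_0-\pi_1\sigma_1\|_1\big),
$$
where the subtracted term is the Helstrom error of $(\Sigma_0,\Sigma_1)$.

A *product classifier* performs one measurement on $\Sigma_0^{\otimes n_0}$ and another on $\Sigma_1^{\otimes n_1}$, and computes $P$ from the two outcomes. Each measurement may be collective over all copies and features of its class. By a plug-in classifier we always mean one of this form, as is the case in [2].

A *PPT classifier* is one whose POVM elements remain positive when the systems of class 1 are transposed. This property does not depend on the basis. It holds for product classifiers and for all LOCC protocols between the classes.

### 2.3. Local minimax formulation

Fix a reference pair $\rho_0,\rho_1$ of states on $\mathbb C^d$, and put
$$
\bar\rho=\pi_0\rho_0+\pi_1\rho_1,\qquad\Delta=\pi_0\rho_0-\pi_1\rho_1,\qquad\delta=\|\Delta\|_1,\qquad P_e^*=\tfrac12(1-\delta).
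$$
Throughout we assume that $\delta>|\pi_0-\pi_1|$. This says that always guessing the more likely label has positive excess risk at the reference pair:
$$
R_{\rm guess}:=\min(\pi_0,\pi_1)-P_e^*>0 .
$$

**Definition 2.2.** Fix $0<\epsilon<1/2$. The local model consists of the pairs (3) with $\|\sigma_y-\rho_y\|_1\le n^{-1/2+\epsilon}$ and with arbitrary $j$ and $\tau_i$. Its minimax excess risks over all, PPT and product classifiers are denoted by
$$
R_n(p)\le R_n^{\rm ppt}(p)\le R_n^{\rm prod}(p).
$$

Guessing shows that all three are at most $R_{\rm guess}+o(1)$, uniformly in $p$. For $p=1$ all three tend to zero, since we may output the Helstrom projection of the reference pair.

For qubits the constant in the rate of $R_n(1)$ is the subject of [2]. We need only
$$
R_n^{\rm prod}(1)=O(n^{-1})\qquad(d=2). \tag{4}
$$
To see this, let $\vec a$ be the prior-weighted difference of the Bloch vectors of $\sigma_0$ and $\sigma_1$. Pauli measurements give an estimate $\vec b$ with mean square error $O(n^{-1})$. For large $n$, the projection in the direction of $\vec b$ has excess risk
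$$
\frac{|\vec a|}{4}\left|\frac{\vec a}{|\vec a|}-\frac{\vec b}{|\vec b|}\right|^2\le\frac{|\vec a-\vec b|^2}{|\vec a|},
$$
and $|\vec a|\to\delta$. If $\vec b=0$, any direction satisfies the bound.

From now on $p_n$ denotes a sequence with $n^{-1}\log p_n\to\gamma$. The letter $\alpha$ denotes a positive constant, independent of $n$, which may change between occurrences.

## 3. Typical subspaces and convex splitting

The material in this section is known. We use the gentle measurement inequality [16] in the form
$$
\|\omega-E\omega E\|_1\le2\sqrt{1-\mathrm{Tr}\,\omega E} \tag{5}
$$
for a state $\omega$ and a projection $E$. We also use the pinching inequality [17]: if $\mathcal P$ is the pinching by $K$ orthogonal projections with sum $\mathbf 1$, then $Y\le K\,\mathcal P(Y)$ for all $Y\ge0$.

### 3.1. Young diagrams

For a Young diagram $\lambda$ with $N$ boxes and at most $d$ rows, let $\Pi_\lambda$ be the corresponding Schur–Weyl projection on $(\mathbb C^d)^{\otimes N}$. It is a central element of the algebra generated by the permutations. There are at most $(N+1)^d$ diagrams. For $C\ge0$ with eigenvalues $x_1\ge\dots\ge x_d$ one has [18,19]
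$$
\mathrm{Tr}\,\Pi_\lambda\le(N+1)^{d^2}e^{NH(\lambda/N)},\qquad \Pi_\lambda C^{\otimes N}\le\Big(\prod_ax_a^{\lambda_a}\Big)\Pi_\lambda . \tag{6}
$$
If $C$ is a state, the product equals $e^{-N[H(\lambda/N)+D(\lambda/N\|x)]}$. In particular $\lambda/N$ deviates from the spectrum by a fixed amount only with exponentially small probability, uniformly over states.

### 3.2. Hiding one block among many

**Lemma 3.1.** *Let $B_y\ge0$ have support containing that of $\rho_y$, and put $K=\sum_y\pi_yD(\rho_y\|B_y)$. Let*
$$
\omega=\rho_0^{\otimes N_0}\otimes\rho_1^{\otimes N_1},\qquad B=B_0^{\otimes N_0}\otimes B_1^{\otimes N_1},
$$
*where $N=N_0+N_1\to\infty$ and $N_y/N\to\pi_y$. For every $\eta>0$ there are operators $\omega'$ of trace at most one such that $0\le\omega'\le e^{N(K+\eta)}B$ and $\|\omega-\omega'\|_1\to0$.*

*Proof.* Put $a=\sum_y\pi_y\mathrm{Tr}\,\rho_y\log\rho_y$ and $b=\sum_y\pi_y\mathrm{Tr}\,\rho_y\log B_y$. Let $E$ be the spectral projection of $\omega$ onto eigenvalues at most $e^{N(a+\eta/2)}$. Let $F$ be that of $B$ onto eigenvalues at least $e^{N(b-\eta/2)}$. By the law of large numbers, $\mathrm{Tr}\,\omega E$ and $\mathrm{Tr}\,\omega F$ tend to one. By (5), $\omega':=FE\omega EF$ satisfies $\|\omega-\omega'\|_1\to0$. Finally,
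$$
\omega'\le e^{N(a+\eta/2)}F\le e^{N(a-b+\eta)}B.\qquad\square
$$

The next statement is a version of the convex split lemma [13].

**Lemma 3.2.** *Let $\omega,\Omega$ be finite dimensional states, and let $0\le\omega'\le\Lambda\Omega$ with $\mathrm{Tr}\,\omega'\le1$. Then*
$$
\Big\|\frac1p\sum_{j=1}^p\Omega^{\otimes(j-1)}\otimes\omega\otimes\Omega^{\otimes(p-j)}-\Omega^{\otimes p}\Big\|_1\le2\|\omega-\omega'\|_1+\sqrt{\Lambda/p}.
$$

*Proof.* The traceless operator $Y=\omega'-(\mathrm{Tr}\,\omega')\Omega$ is within $2\|\omega-\omega'\|_1$ of $\omega-\Omega$. It therefore suffices to bound the average of the operators $Y_j=\Omega^{\otimes(j-1)}\otimes Y\otimes\Omega^{\otimes(p-j)}$.

On selfadjoint operators supported within the support of $\Xi=\Omega^{\otimes p}$, define
$$
\langle A,A'\rangle=\mathrm{Tr}[A\,\Xi^{-1/2}A'\,\Xi^{-1/2}].
$$
Hölder's inequality gives $\|A\|_1^2\le\langle A,A\rangle$. The $Y_j$ are mutually orthogonal because $\mathrm{Tr}\,Y=0$, and
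$$
\langle Y_j,Y_j\rangle\le\mathrm{Tr}[\omega'\Omega^{-1/2}\omega'\Omega^{-1/2}]\le\Lambda .
$$
Their average thus has trace norm at most $\sqrt{\Lambda/p}$. $\square$

## 4. Reduction to a single feature

### 4.1. Screening the training set

A *screening test of exponent $\beta$* is a sequence of projections $E_n$ on $(\mathbb C^d)^{\otimes n}$ such that, for large $n$,
$$
\sup_\tau\mathrm{Tr}[\tau^{\otimes n}E_n]\le e^{-n\beta},\qquad\mathrm{Tr}[(\sigma_0^{\otimes n_0}\otimes\sigma_1^{\otimes n_1})E_n]\ge1-e^{-\alpha n}. \tag{7}
$$
The supremum is over all states, and the second bound must hold throughout the local model. The test is a *product test* if $E_n$ is a tensor product of one projection for each class.

**Lemma 4.1.** *If there is a screening test of exponent $\beta>\gamma$, then $R_n(p_n)=R_n(1)+O(e^{-\alpha n})$. If it is a product test, then also $R_n^{\rm prod}(p_n)=R_n^{\rm prod}(1)+O(e^{-\alpha n})$.*

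*Proof.* Extra features cannot decrease either risk, because the learner could append them in a known state.

Conversely, take any classifier for one feature. On every block, measure $(E_n,\mathbf 1-E_n)$ and then run this classifier. Output the operator obtained from the first accepted block, tensored with the identity on the other features. If no block is accepted, guess.

The probability that an irrelevant block is accepted is at most $p_ne^{-n\beta}$. By (5), the unnormalised state of the relevant block after acceptance is within $2e^{-\alpha n/2}$ of its initial state. The excess risk therefore increases by an exponentially small amount.

In the product case, each class measures its own projection and then its own part of the one-feature classifier, on every block. The block is selected afterwards from the classical outcomes. $\square$

Note that screening consumes no copies, so even the constant in the rate is preserved.

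### 4.2. Unfavourable distributions of the irrelevant features

We now include the system to be classified in each block. For a probability measure $\nu$ on the states of $\mathbb C^d$ and a test label $y$, put
$$
\Omega=\int\tau^{\otimes(n+1)}\nu(d\tau),\qquad\omega_y=\rho_0^{\otimes n_0}\otimes\rho_1^{\otimes n_1}\otimes\rho_y .
$$
Let $\Gamma_y$ be the transposition of all systems with label 1. It acts on the test system only when $y=1$.

**Lemma 4.2.** *Suppose that, for $y=0,1$, the state $\omega_y$ is within $\zeta$ in trace norm of an operator $0\le\omega_y'\le\Lambda\Omega$ of trace at most one. Then every classifier has maximum excess risk at least*
$$
R_{\rm guess}-2\zeta-\sqrt{\Lambda/p}
$$
*over the pairs (3) with $\sigma_y=\rho_y$ and $\tau_i\in\mathrm{supp}\,\nu$. For PPT classifiers the conclusion also holds if the hypothesis is satisfied with $\omega_y^{\Gamma_y}$ and $\Omega^{\Gamma_y}$ in place of $\omega_y$ and $\Omega$.*

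*Proof.* Draw $j$ uniformly and the $\tau_i$ independently from $\nu$. Given the test label $y$, the average state of the training and test systems is
$$
\Xi_y=\frac1p\sum_j\Omega^{\otimes(j-1)}\otimes\omega_y\otimes\Omega^{\otimes(p-j)} .
$$
With $T=\int M(dP)\otimes P$, the average error is $\pi_0(1-\mathrm{Tr}\,T\Xi_0)+\pi_1\mathrm{Tr}\,T\Xi_1$. If both $\Xi_y$ were equal to $\Omega^{\otimes p}$, this would be at least $\min(\pi_0,\pi_1)$. The average excess risk is therefore at least
$$
R_{\rm guess}-\max_y|\mathrm{Tr}\,T(\Xi_y-\Omega^{\otimes p})| .
$$
Since $0\le T\le\mathbf 1$, Lemma 3.2 gives the first claim.

For a PPT classifier the partial transpose of $M$ is a POVM, and both $P$ and $P^{\mathsf T}$ lie between $0$ and $\mathbf 1$. Hence $0\le T^{\Gamma_y}\le\mathbf 1$ for *both* values of $y$. Moreover,
$$
\mathrm{Tr}\,T(\Xi_y-\Omega^{\otimes p})=\mathrm{Tr}\,T^{\Gamma_y}\big(\Xi_y^{\Gamma_y}-(\Omega^{\Gamma_y})^{\otimes p}\big).
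$$
The operators $\omega_y^{\Gamma_y}$ and $\Omega^{\Gamma_y}$ are states, since $\omega_y$ and $\Omega$ are fully separable. Apply Lemma 3.2 to them. $\square$

The next lemma extracts a family of explicit bounds from the second claim.

**Lemma 4.3.** *Let $\tau$ be a state, and let $Q_0,Q_1$ be positive definite matrices whose product is a multiple of $\mathbf 1$. Suppose that the support of $B_y:=Q_y^{1/2}\tau Q_y^{1/2}$ contains that of $\rho_y$ for $y=0,1$. If*
$$
\gamma>J(\tau,Q):=\sum_y\pi_y\big[D(\rho_y\|B_y)+\mathrm{Tr}\,\rho_y\log Q_y\big], \tag{8}
$$
*then $R_n^{\rm ppt}(p_n)\to R_{\rm guess}$.*

*Proof.* Work in a basis in which both $Q_y$ are diagonal. Let $\nu$ be the distribution of $U\tau U^*$, where $U$ is a uniformly random diagonal unitary. Fix the test label and omit it from the notation. Let $N_0,N_1$ be the numbers of systems in a block with labels 0 and 1, so that $N=N_0+N_1=n+1$. Ordering the systems by label,
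$$
\Omega^\Gamma=\int V_U\big(\tau^{\otimes N_0}\otimes(\tau^{\mathsf T})^{\otimes N_1}\big)V_U^*\,dU,\qquad V_U=U^{\otimes N_0}\otimes\bar U^{\otimes N_1}.
$$
The unitary $V_U$ multiplies a product basis vector by $\prod_aU_{aa}^{w_a}$. Here $w_a$ is the number of occurrences of the symbol $a$ with label 0, minus the number with label 1. The integral is thus the pinching $\mathcal P$ according to the value of $w$, which takes at most $(N+1)^d$ values.

Since $Q_1$ is proportional to $Q_0^{-1}$, the diagonal operator $\mathbf Q=Q_0^{\otimes N_0}\otimes Q_1^{\otimes N_1}$ is a function of $w$. In particular it commutes with $\Omega^\Gamma$. Put
$$
B=B_0^{\otimes N_0}\otimes(B_1^{\mathsf T})^{\otimes N_1}=\mathbf Q^{1/2}\big(\tau^{\otimes N_0}\otimes(\tau^{\mathsf T})^{\otimes N_1}\big)\mathbf Q^{1/2}.
$$
For any spectral projection $F$ of $\mathbf Q$, the pinching inequality gives
$$
FBF\le(N+1)^d\,\mathcal P(FBF)=(N+1)^d\,F\mathbf Q\,\Omega^\Gamma\le(N+1)^d\,\|F\mathbf Q\|\,\Omega^\Gamma. \tag{9}
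$$

Let $L=\sum_y\pi_y\mathrm{Tr}\,\rho_y\log Q_y$, and let $F$ project onto the eigenvalues of $\mathbf Q$ that are at most $e^{N(L+\eta)}$. By the law of large numbers, $\mathrm{Tr}\,\omega^\Gamma F\to1$. Apply Lemma 3.1 to $(\rho_0,\rho_1^{\mathsf T})$ and $(B_0,B_1^{\mathsf T})$ to obtain $\omega'$. By (5) and (9),
$$
\|\omega^\Gamma-F\omega'F\|_1\to0,\qquad F\omega'F\le(N+1)^de^{N(J(\tau,Q)+2\eta)}\,\Omega^\Gamma .
$$
Choose $2\eta<\gamma-J(\tau,Q)$ and apply Lemma 4.2. $\square$

## 5. Optimal classifiers

We begin with unrestricted measurements, for any $d$. On one block, measure the Young diagrams $\lambda^0,\lambda^1$ of the two classes and the diagram $\lambda$ of all $n$ systems. These measurements commute because $\Pi_\lambda$ is central. Given $\beta<\beta'<\chi$, accept when
$$
nH(\lambda/n)-n_0H(\lambda^0/n_0)-n_1H(\lambda^1/n_1)\ge n\beta' .
$$
For an irrelevant block, (6) bounds the probability of each accepted triple by
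$$
e^{-nH(\lambda/n)}\,\mathrm{Tr}\,\Pi_{\lambda^0}\,\mathrm{Tr}\,\Pi_{\lambda^1}\le(n+1)^{2d^2}e^{-n\beta'} .
$$
There are polynomially many triples, so the first condition in (7) holds.

For the relevant block, put $\bar\sigma=(n_0\sigma_0+n_1\sigma_1)/n$. In the expansion of $\bar\sigma^{\otimes n}$, the terms with exactly $n_0$ factors $\sigma_0$ have total weight at least $1/(n+1)$. As $\Pi_\lambda$ is permutation invariant,
$$
\mathrm{Tr}[(\sigma_0^{\otimes n_0}\otimes\sigma_1^{\otimes n_1})\Pi_\lambda]\le(n+1)\,\mathrm{Tr}[\bar\sigma^{\otimes n}\Pi_\lambda]. \tag{10}
$$
Hence the three normalised diagrams concentrate exponentially at the spectra of $\rho_0$, $\rho_1$ and $\bar\rho$, uniformly in the local model. This gives the second condition in (7). Lemma 4.1 now applies whenever $\gamma<\chi$.

In the other direction, let $\nu$ be the point mass at $\bar\rho$. Since $\sum_y\pi_yD(\rho_y\|\bar\rho)=\chi$, Lemma 3.1 with $B_0=B_1=\bar\rho$ verifies the hypothesis of Lemma 4.2, with $\zeta\to0$ and $\Lambda=e^{(n+1)(\chi+\eta)}$. We have proved the following.

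**Theorem 5.1.** *Let $d$ be finite and $\delta>|\pi_0-\pi_1|$.*

1. *If $\gamma<\chi$, then $R_n(p_n)=R_n(1)+O(e^{-\alpha n})$.*
2. *If $\gamma>\chi$, then $R_n(p_n)\to R_{\rm guess}$.*

For qubits, the optimal rate and constant of [2] therefore persist for every $\gamma<\chi$.

### 5.1. Plug-in classifiers for qubit features

Let $d=2$ and $|\pi_0-\pi_1|<\delta<1$. In a suitable eigenbasis of $\Delta$, with Pauli matrices $X$ and $Z$, we have
$$
\pi_y\rho_y=\tfrac12(\pi_y\mathbf 1+m_yZ+kX),\qquad k\ge0,\qquad m_0-m_1=\delta .
$$
Put $m=m_0+m_1$. The quantities in (2) satisfy $\ell_y^2=m_y^2+k^2$ and $c_0=(1+\delta m)/2$. It follows that
$$
c_0\pm m_0=\tfrac12(1\pm\delta)(1\pm m),\qquad c_1\pm m_1=\tfrac12(1\mp\delta)(1\pm m). \tag{11}
$$
In particular $\kappa^2:=c_y^2-m_y^2$ does not depend on $y$. Define
$$
B_y=\tfrac12(c_y\mathbf 1+m_yZ+kX).
$$
This matrix commutes with $\rho_y$ and has eigenvalues $(c_y\pm\ell_y)/2$. We have
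$$
2(c_0-\ell_0)=(1-\ell_0-\ell_1)(1-\ell_0+\ell_1),
$$
and symmetrically for $c_1-\ell_1$. Thus $B_y$ is positive definite unless both reference states are pure, in which case $B_y=\pi_y\rho_y$. In either case $\kappa\ge k$. Formula (2) can now be written as
$$
J=\sum_y\pi_yD(\rho_y\|B_y)-h(P_e^*). \tag{12}
$$

*The lower bound.* Choose
$$
Q_0=\tfrac12(\mathbf 1+\delta Z),\qquad Q_1=\tfrac12(\mathbf 1-\delta Z),\qquad\tau=\tfrac12\Big(\mathbf 1+mZ+\frac{2k}{\sqrt{1-\delta^2}}X\Big). \tag{13}
$$
The product $Q_0Q_1$ is a multiple of $\mathbf 1$, and (11) gives $Q_y^{1/2}\tau Q_y^{1/2}=B_y$. Hence $\tau$ is a state, and it is pure if both $\rho_y$ are pure. Furthermore,
$$
\sum_y\pi_y\mathrm{Tr}\,\rho_y\log Q_y=\tfrac{1+\delta}2\log\tfrac{1+\delta}2+\tfrac{1-\delta}2\log\tfrac{1-\delta}2=-h(P_e^*).
$$
So $J(\tau,Q)=J$, and Lemma 4.3 applies for $\gamma>J$.

*A product test for commuting states.* If $k=0$, then $\tau=\bar\rho$ and $B_y=Q_y\bar\rho$ are diagonal, and (8) gives $J=\chi$. The following test works for commuting reference states in any dimension.

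In each class, project onto the product basis vectors of a common eigenbasis whose empirical distribution $q_y$ is within $\eta$ of the diagonal of $\rho_y$. The relevant block is rejected with exponentially small probability, by Hoeffding's inequality. For an irrelevant state with diagonal $t$, the pair $(q_0,q_1)$ has probability at most $\exp[-\sum_yn_yD(q_y\|t)]$. The sum in the exponent is smallest at $t=\sum_yn_yq_y/n$, where it equals $nH(t)-\sum_yn_yH(q_y)$. There are polynomially many pairs, so for small $\eta$ the test attains any exponent $\beta<\chi$.

*A product test for non-commuting states.* Let $k>0$. In class $y$ consider the Young diagram $\lambda^y$ together with the sum of the observables $Z$, which commutes with it. Write $n\hat\ell_y=\lambda^y_1-\lambda^y_2$, and let $n\hat m_y$ be the value of the sum. Accept when
$$
|\hat\ell_y-\ell_y|\le\eta,\qquad|\hat m_y-m_y|\le\eta,\qquad y=0,1 .
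$$
This is a product of projections. The second condition in (7) follows from Section 3.1 and Hoeffding's inequality.

To verify the first condition, fix an accepted outcome, with projection $F_0\otimes F_1$. Let $\tau$ now be an arbitrary state. Below, $o(1)$ denotes terms that vanish as $n\to\infty$ and then $\eta\to0$, uniformly in $\tau$ and in the outcome.

Tensor powers of diagonal matrices act as scalars on the range of $F_y$. After conjugation by a diagonal unitary we may therefore assume that
$$
\tau=W^{1/2}(\mathbf 1+skX)W^{1/2},\qquad W=\mathrm{diag}(t,1-t),\qquad0\le s\le1/k .
$$
With $\hat m=\hat m_0+\hat m_1$, the matrices $W$ contribute to the probability of the outcome the factor
$$
t^{n(1+\hat m)/2}(1-t)^{n(1-\hat m)/2}\le e^{-nh((1+\hat m)/2)} .
$$
Next we tilt $\mathbf 1+skX$ separately in each class, so that it commutes with $\rho_y$. Put $\xi_y=\mathrm{arsinh}(sm_y)$ and $v_y=\sqrt{1+s^2m_y^2}$. Then
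$$
C_y:=e^{\xi_yZ/2}(\mathbf 1+skX)e^{\xi_yZ/2}=v_y\mathbf 1+s(m_yZ+kX)
$$
has largest eigenvalue $v_y+s\ell_y$ and determinant $1-s^2k^2$. Moreover,
$$
\mathrm{Tr}[(\mathbf 1+skX)^{\otimes n_y}F_y]=e^{-n\hat m_y\xi_y}\,\mathrm{Tr}[C_y^{\otimes n_y}F_y].
$$
Since $F_y\le\Pi_{\lambda^y}$, the bounds (6) give
$$
\frac1n\log\mathrm{Tr}[\tau^{\otimes n}(F_0\otimes F_1)]\le-h\big(\tfrac{1+m}2\big)+\sum_y\pi_yS(\rho_y)+\hat G(s)+o(1), \tag{14}
$$
where
$$
\hat G(s)=\frac{1-\hat\ell_0-\hat\ell_1}2\log(1-s^2k^2)+\sum_y\big[\hat\ell_y\log(v_y+s\ell_y)-\hat m_y\xi_y\big].
$$

Let $G$ be the same function with the hats removed. The sums over $y$ in $G$ and $\hat G$ are bounded on $[0,1/k]$ and differ by $O(\eta)$. Put $u=(1-\ell_0-\ell_1)/2\ge0$.

- If $u=0$, the first term of $G$ is absent and that of $\hat G$ is non-positive. Hence $\hat G\le G+O(\eta)$.
- If $u>0$, the first coefficient in $\hat G$ is at least $u-\eta$. Hence $\hat G\le(1-\eta/u)G+O(\eta)$ for $\eta<u$.

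In both cases $\hat G(s)\le\max G+O(\eta)$.

To find the maximum, note that
$$
\frac{d}{ds}\big[\ell_y\log(v_y+s\ell_y)-m_y\xi_y\big]=\frac{k^2}{v_y+s\ell_y}=\frac{k^2(v_y-s\ell_y)}{1-s^2k^2}.
$$
Consequently
$$
G'(s)=\frac{k^2(v_0+v_1-s)}{1-s^2k^2},\qquad0<s<1/k .
$$
The ratio $(v_0+v_1)/s$ is strictly decreasing. It equals one at $s=1/\kappa\le1/k$, where $v_y=c_y/\kappa$. So $G$ attains its maximum at this point. There $C_y=2B_y/\kappa$, and
$$
\max G=\sum_y\big[\pi_y\mathrm{Tr}\,\rho_y\log C_y-m_y\xi_y\big]=\sum_y\pi_y\mathrm{Tr}\,\rho_y\log B_y+\log\frac2\kappa-\sum_ym_y\xi_y .
$$
The last two terms together are the Shannon entropy of the four numbers $(c_y\pm m_y)/2=\kappa e^{\pm\xi_y}/2$. By (11) these numbers form a product distribution, whose entropy is $h(P_e^*)+h(\frac{1+m}2)$.

Substituting in (14) and using (12), we find that the right side of (14) is at most $-J+o(1)$. The number of outcomes is polynomial in $n$. Thus for small $\eta$ the test attains any exponent $\beta<J$, and Lemma 4.1 applies.

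**Theorem 5.2.** *Let $\rho_0,\rho_1$ be qubit states with $|\pi_0-\pi_1|<\delta<1$, and let $J$ be given by (2).*

1. *If $\gamma<J$, then $R_n^{\rm prod}(p_n)=R_n^{\rm prod}(1)+O(e^{-\alpha n})=O(n^{-1})$.*
2. *If $\gamma>J$, then $R_n^{\rm ppt}(p_n)\to R_{\rm guess}$.*

The threshold is positive, because $h(\pi_0)>h(P_e^*)$ and the sum in (2) is a relative entropy of two probability vectors. It is the same for product, LOCC and PPT classifiers. The rate in part 1 is achieved by screening and then applying a one-qubit plug-in rule to the selected feature.

### 5.2. Comparison of the two thresholds

Return to arbitrary $d$. In Lemma 4.3 take $\tau=\bar\rho$, $Q_0=e^{t\Delta}$ and $Q_1=e^{-t\Delta}$, and call the resulting bound $f(t)$. Then $f(0)=\chi$.

All these operators preserve the support of $\bar\rho$, so we may compute on that subspace. Choose an eigenbasis of $\bar\rho$, with eigenvalues $\mu_a>0$. The derivative of $\log(e^{t\Delta/2}\bar\rho\,e^{t\Delta/2})$ at $t=0$ has entries $g_{ab}\Delta_{ab}$, where
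$$
g_{ab}=\frac{\mu_a+\mu_b}2\cdot\frac{\log\mu_a-\log\mu_b}{\mu_a-\mu_b},
$$
and $g_{ab}=1$ when $\mu_a=\mu_b$. Therefore
$$
f'(0)=-\sum_{a,b}(g_{ab}-1)|\Delta_{ab}|^2 .
$$
The arithmetic mean of two distinct positive numbers exceeds their logarithmic mean, so $g_{ab}>1$ whenever $\mu_a\ne\mu_b$. Hence $f'(0)<0$ unless $[\Delta,\bar\rho]=2\pi_0\pi_1[\rho_0,\rho_1]$ vanishes. Together with the test for commuting states, this proves the following.

**Theorem 5.3.** *Let $d$ be finite and $\delta>|\pi_0-\pi_1|$.*

1. *If $\rho_0$ and $\rho_1$ commute, then $R_n^{\rm prod}(p_n)\to0$ for every $\gamma<\chi$.*
2. *If they do not commute, there is $\gamma_0<\chi$ such that for all $\gamma\in(\gamma_0,\chi)$,*
$$
R_n(p_n)\to0\qquad\text{and}\qquad R_n^{\rm ppt}(p_n)\to R_{\rm guess}.
$$

Comparing with Theorem 5.2, we conclude that $J<\chi$ for non-commuting qubit states.

For pure qubit states, $J=h(\pi_0)-h(P_e^*)$. If in addition the priors are equal, then as $\delta\to0$,
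$$
\chi=h\Big(\frac{1-\sqrt{1-\delta^2}}2\Big)\sim\frac{\delta^2}2\log\frac1\delta,\qquad J\sim\frac{\delta^2}2 .
$$
The ratio $\chi/J$ of the required sample sizes is therefore unbounded.

### 5.3. The case of infinitely many pure features

The lower bound in Theorem 5.1 uses mixed irrelevant states. For a pure reference pair, the one in Theorem 5.2 uses only pure ones. This suggests requiring every feature to be pure.

Let $\mathcal H$ be the separable Hilbert space with an orthonormal basis indexed by the binary sequences with finitely many ones. Fix distinct, non-orthogonal pure qubit states $\rho_0,\rho_1$, so that $|\pi_0-\pi_1|<\delta<1$. The *pure model* consists of the pairs (3) on $\mathcal H$ with $p=\infty$, where all factors are pure, all but finitely many equal $|0\rangle\langle0|$, and $\|\sigma_y-\rho_y\|_1\le n^{-1/2+\epsilon}$.

For the direct classifier, let $E$ be the projection onto the complement of the symmetric subspace of a block. An irrelevant block is never accepted. By (6) and (10), the relevant block is rejected with probability at most $(n+1)^2\|\bar\sigma\|^n$. This is exponentially small because $\|\bar\rho\|<1$.

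Writing $E^{(j)}$ for $E$ acting on block $j$, the projections $E^{(j)}\prod_{i<j}(\mathbf 1-E^{(i)})$ are mutually orthogonal. Completed by a failure outcome, they define a measurement on the training set. By (5), it finds the relevant block with exponentially small error and disturbance. We then apply to that block the classifier used for (4).

Now take a PPT classifier and fix $n$. Restrict the model by setting all features beyond position $p$ to $|0\rangle\langle0|$. Compressing $M$ and $P$ to the corresponding subspaces gives a PPT classifier for $p$ features, with the same errors.

Use the circle of pure states generated by (13), as in the proof of Lemma 4.3. Here $B_y=\pi_y\rho_y$ and $\|\mathbf Q\|\le1$. Inequality (9) with $F=\mathbf 1$ gives, for both test labels,
$$
\omega_y^{\Gamma_y}\le\Lambda_n\,\Omega^{\Gamma_y},\qquad\Lambda_n=(n+2)^2\min(\pi_0,\pi_1)^{-(n+1)} .
$$
By Lemma 4.2 with $\zeta=0$, the maximum excess risk is at least $R_{\rm guess}-\sqrt{\Lambda_n/p}$. Since $p$ is arbitrary, we obtain our last result.

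**Theorem 5.4.** *Consider the pure model around two distinct, non-orthogonal pure qubit states, with known priors.*

1. *There is a classifier, not depending on the reference pair, whose excess risk is $O(n^{-1})$ uniformly over the model.*
2. *For every $n$, the supremum over the model of the excess risk of any PPT classifier is at least $R_{\rm guess}$. In particular this holds for every plug-in classifier which measures the two classes separately.*

## 6. Conclusions

For one qubit, measuring the two classes separately affects only the constant in the excess risk. In the presence of irrelevant qubits it can decide whether learning is possible at all. We found the exact exponential number of features that each method tolerates. We also gave an infinite dimensional model in which direct learning keeps the rate $n^{-1}$ and plug-in learning has no worst-case advantage over guessing, which confirms the expectation in [2].

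Our results concern known priors, product states and a single relevant feature. The direct classifier of Theorem 5.4 relies on the exact purity of the irrelevant features. If arbitrary mixed features are allowed, its advantage in sample size is the factor $\chi/J$. We have not studied the critical cases $\gamma=\chi$ and $\gamma=J$. For $d\ge3$, Lemma 4.3 shows that separate measurements fail strictly below $\chi$ for non-commuting states, but we do not know their exact threshold.

## References

[1] Fan J and Fan Y 2008 High-dimensional classification using features annealed independence rules *Ann. Statist.* **36** 2605

[2] Guţă M and Kotłowski W 2010 Quantum learning: optimal classification of qubit states *New J. Phys.* **12** 123032 (arXiv:1004.2468)

[3] Sentís G, Calsamiglia J, Muñoz-Tapia R and Bagan E 2012 Quantum learning without quantum memory *Sci. Rep.* **2** 708

[4] Sentís G, Guţă M and Adesso G 2015 Quantum learning of coherent states *EPJ Quantum Technol.* **2** 17

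[5] Fanizza M, Mari A and Giovannetti V 2019 Optimal universal learning machines for quantum state discrimination *IEEE Trans. Inf. Theory* **65** 5931

[6] Anshu A, Landau Z and Liu Y 2022 Distributed quantum inner product estimation *Proc. 54th STOC* (arXiv:2111.03273)

[7] King R, Wan K and McClean J 2024 Exponential learning advantages with conjugate states and minimal quantum memory, arXiv:2403.03469

[8] Das A P and Magner A 2026 Advantage of entangled learning rules in quantum measurement class learning, arXiv:2610.07328

[9] Cheng H-C, Winter A and Yu N 2020 Discrimination of quantum states under locality constraints in the many-copy setting, arXiv:2011.13063

[10] Sreekumar S, Hirche C, Cheng H-C and Berta M 2024 Distributed quantum hypothesis testing under zero-rate communication constraints, arXiv:2410.08937

[11] Hayashi M and Tomamichel M 2016 *J. Math. Phys.* **57** 102201

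[12] Anshu A, Jain R and Warsi N A 2019 *IEEE Trans. Inf. Theory* **65** 1287

[13] Anshu A, Devabathini V K and Jain R 2017 *Phys. Rev. Lett.* **119** 120506

[14] DiVincenzo D P, Leung D W and Terhal B M 2002 *IEEE Trans. Inf. Theory* **48** 580

[15] Hiai F, Mosonyi M and Hayashi M 2009 *J. Math. Phys.* **50** 103304

[16] Winter A 1999 *IEEE Trans. Inf. Theory* **45** 2481; Ogawa T and Nagaoka H 2007 *IEEE Trans. Inf. Theory* **53** 2261

[17] Hayashi M 2002 *J. Phys. A* **35** 10759

[18] Keyl M and Werner R F 2001 *Phys. Rev. A* **64** 052311

[19] Christandl M and Mitchison G 2006 *Commun. Math. Phys.* **261** 789
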